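\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Storage Planning and Power Sharing in Brownian Microgrid Models: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batteries in a renewable-powered microgrid should neither fill up nor run empty during operation. For a net energy surplus that is a driftless Brownian motion, Dey, Khatana, Mani and Salapaka bound the probability of such a failure by a sum of two exponentials. Their main theorem gives the least capacity for which this bound is at most a tolerance $\delta\in(0,1)$, and shows that it is attained by starting at half charge. In this article, that theorem is proved for every $\delta\in(0,1)$ from one identity and the concavity of $\tanh$, with no analysis of stationary points. We also consider two microgrids with equal capacities, equal initial charges, and independent Brownian surpluses of equal volatility. We prove that sending full line power toward the emptier battery maximizes the probability of no failure among all non-anticipating policies. The earlier derivation of this policy assumed concavity of a value function, which is not needed here.
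\end{abstract}

\section{Introduction}

A microgrid (MG) that depends on renewable generation uses batteries to absorb the random mismatch between supply and demand. A full battery forces generation to be curtailed, and an empty one forces load to be shed. A planner who wants both events to be unlikely over a given horizon faces two questions:

(i) Which capacity and initial charge should be chosen?

(ii) If two MGs are joined by a line of limited capacity, how should the line be used?

Storage and sharing have been analyzed in several stochastic models; see, for example, \cite{lqp,dn}. For Brownian surplus, Dey, Khatana, Mani and Salapaka \cite{dey24} address (i) by replacing the failure probability with an exponential upper bound. Their main theorem \cite[Theorem~1]{dey24} solves the resulting problem in closed form. The difficulty is that the bound is not convex in the initial charge. The proof in \cite{dey24} derives a transcendental equation for the stationary points and evaluates the second derivative at its solutions. It then uses an auxiliary function and two arguments by contradiction to show that every off-center stationary point is a local maximum. For (ii), a bang-bang policy is derived in \cite{dey24} by discretizing time and applying the KKT conditions and dynamic programming, under an assumption that a value function is concave. The recent sequel \cite{dey26} quotes both results from the earlier work, and we know of no other proof of the sizing theorem.

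The contributions of this article are as follows:

\noindent 1. We prove the sizing theorem at full strength, for all $\delta\in(0,1)$, in two displayed formulas (Theorem~\ref{thm:size} and Appendix~\ref{app:size}). The proof compares each initial charge directly with half charge and relies on no lemma.

\noindent 2. As a separate complement, we prove that the bang-bang policy is optimal among non-anticipating policies in the symmetric two-MG model of \cite{dey24} (Theorem~\ref{thm:policy}). The argument stays in continuous time and needs no concavity assumption.

The tools are known. The first proof uses the fact that $x^{-2}\ln\cosh x$ decreases for $x>0$. This appears in differential form in S\'andor \cite{sandor}, and it also follows from the concavity of $\ln\cosh\sqrt{u}$ used by Jaakkola and Jordan \cite{jj}. We include its one-line derivation. The second proof adapts the classical treatment of Bene\v{s}'s scalar control problem \cite{benes} by pathwise comparison, due to Ikeda and Watanabe \cite{iw}, and by reflected Brownian motion, due to Shreve \cite{shreve}. The sum and difference coordinates already appear in \cite{dey24}, where they serve to bound the capacity. What we add is the reduction of the two microgrid results to these tools.

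Sections~\ref{sec:system} and~\ref{sec:problem} set up the single-MG problem, and Section~\ref{sec:solution} presents the sizing theorem. Section~\ref{sec:two} treats two connected MGs, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{System Description}\label{sec:system}

We use the model and notation of \cite{dey24}. An MG has $N$ batteries, each of capacity $B_{max}>0$, where $N\geq0$ is treated as a real variable. The batteries start at a fraction $\alpha\in[0,1]$ of their capacity. The cumulative excess of generation over demand is $\sigma W(t)$, where $\sigma\neq0$ and $W$ is a standard Wiener process. The stored energy is therefore
\begin{equation*}
X(t)=\alpha NB_{max}+\sigma W(t).
\end{equation*}

\section{Problem Formulation}\label{sec:problem}

Fix a horizon $T_f>0$ and a tolerance $\delta\in(0,1)$. The planner seeks a pair $(N,\alpha)$, with $N$ small, such that
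\begin{equation}\label{eq:chance}
\mathbb{P}\big[0<X(t)<NB_{max}\text{ for all }t\leq T_f\big]\geq1-\delta.
\end{equation}
The next section recalls the sufficient condition for \eqref{eq:chance} used in \cite{dey24} and minimizes $N$ subject to it.

\section{Solution Methodology}\label{sec:solution}

\subsection{Bounding the chance constraint}

Define
\begin{equation*}
f(N,\alpha):=e^{-\frac{N^2B_{max}^2(1-\alpha)^2}{2\sigma^2T_f}}+e^{-\frac{N^2B_{max}^2\alpha^2}{2\sigma^2T_f}}.
\end{equation*}
The following standard estimate, which is \cite[Lemma~1]{dey24}, explains the role of $f$. It is not used in the proof of Theorem~\ref{thm:size}.

\begin{lemma}\label{lem:tail}
For $N\geq0$ and $\alpha\in[0,1]$,
\begin{equation*}
\mathbb{P}\big[\max_{[0,T_f]}X\geq NB_{max}\big]+\mathbb{P}\big[\min_{[0,T_f]}X\leq0\big]\leq f(N,\alpha).
\end{equation*}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:tail}.
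\end{proof}

Thus $f(N,\alpha)\leq\delta$ implies \eqref{eq:chance}. Since $f>1$ when $\alpha\in\{0,1\}$, the sizing problem becomes
\begin{equation}\label{eq:size}
\tilde N:=\min\{N\geq0: f(N,\alpha)\leq\delta\text{ for some }\alpha\in(0,1)\}.
\end{equation}

\subsection{Battery capacity}

For $\alpha\in(0,1)$, let
\begin{equation*}
N(\alpha):=\min\{N\geq0:f(N,\alpha)\leq\delta\}.
\end{equation*}
As $N$ grows, $f(N,\alpha)$ decreases continuously and strictly from $2$ to $0$. Hence $N(\alpha)$ is the unique solution of $f(N,\alpha)=\delta$. The main result is \cite[Theorem~1]{dey24}, stated here with a strict inequality.

\begin{theorem}\label{thm:size}
Let $\delta\in(0,1)$ and
\begin{equation*}
N_o:=\frac{\sqrt{8\sigma^2T_f\ln(2/\delta)}}{B_{max}}.
\end{equation*}
Then $N(\frac12)=N_o$, and $N(\alpha)>N_o$ for every $\alpha\in(0,1)\setminus\{\frac12\}$. Consequently, the value of \eqref{eq:size} is $\tilde N=N_o$, and it is attained only with $\alpha=\frac12$.
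\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:size}.
\end{proof}

By Lemma~\ref{lem:tail}, the design $(N_o,\frac12)$ satisfies \eqref{eq:chance}. As in \cite{dey24}, its optimality refers to problem \eqref{eq:size} and not to the exact constraint \eqref{eq:chance}.

{\it Remark:} The function $\alpha\mapsto f(N_o,\alpha)$ starts above $1$ at $\alpha=0$, initially increases, and equals $\delta$ at $\alpha=\frac12$. It is therefore neither convex nor monotone on $[0,\frac12]$. Our proof does not need to determine its shape, because the hyperbolic inequality reduces the comparison at every $\alpha$ to the obvious comparison at the endpoint $\alpha=0$.

\section{Power Sharing Policy for Two Connected Microgrids}\label{sec:two}

\subsection{Problem formulation}

Now let two MGs each have capacity $N_B:=NB_{max}$ and initial charge $\alpha N_B$. If $\pi(t)$ is the power sent from the first to the second, their stored energies are
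\begin{equation}\label{eq:two}
\begin{aligned}
X_1(t)&=\alpha N_B+\sigma W_1(t)-\textstyle\int_0^t\pi(s)\,\mathrm{d}s,\\
X_2(t)&=\alpha N_B+\sigma W_2(t)+\textstyle\int_0^t\pi(s)\,\mathrm{d}s.
\end{aligned}
\end{equation}
Here $(W_1,W_2)$ is a standard planar Wiener process for a filtration satisfying the usual conditions. Given a line capacity $\overline P_{12}\in[0,\infty)$, a policy is \emph{admissible} if it is progressively measurable (non-anticipating) and $|\pi|\leq\overline P_{12}$. Let
\begin{equation*}
P(N,\alpha,\pi):=\mathbb{P}\big[X_1(t),X_2(t)\in(0,N_B)\ \forall t\leq T_f\big].
\end{equation*}
The planner minimizes $N$ subject to $P(N,\alpha,\pi)\geq1-\delta$.

\subsection{Solution methodology}

The feedback policy proposed in \cite{dey24} is
\begin{equation}\label{eq:bang}
\tilde\pi(t):=\overline P_{12}\sgn\big(X_1(t)-X_2(t)\big),\qquad\sgn0:=0.
\end{equation}
Under \eqref{eq:bang}, the difference $X_1-X_2$ obeys a scalar stochastic differential equation with bounded Borel drift and a constant nonzero diffusion coefficient. Every such equation has a unique strong solution \cite{zvonkin}, so $\tilde\pi$ is well defined and admissible.

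\begin{theorem}\label{thm:policy}
In the model \eqref{eq:two}, for every $N\geq0$, every $\alpha\in[0,1]$ and every admissible $\pi$,
\begin{equation*}
P(N,\alpha,\pi)\leq P(N,\alpha,\tilde\pi).
\end{equation*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:policy}.
\end{proof}

In particular, any pair $(N,\alpha)$ that meets the chance constraint under some admissible policy also meets it under $\tilde\pi$. No admissible policy therefore needs less storage than $\tilde\pi$.

\section{Conclusion}\label{sec:conclusion}

For every $\delta\in(0,1)$, the sizing theorem of \cite{dey24} follows by writing the exponential bound in terms of a hyperbolic cosine and using the concavity of $\tanh$. In the symmetric two-MG model, the bang-bang policy is optimal because the imbalance under any admissible policy dominates a reflected Brownian motion with drift, with equality under \eqref{eq:bang}.

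\appendices

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $a\geq0$ and $c:=a/T_f$. If $W$ reaches $a$ by time $T_f$, then the positive mean-one martingale $e^{cW(t)-c^2t/2}$ reaches $e^{a^2/(2T_f)}$ by that time. By Doob's maximal inequality, this has probability at most $e^{-a^2/(2T_f)}$. Apply this to $\sgn(\sigma)W$ with $a=(1-\alpha)NB_{max}/|\sigma|$ and to $-\sgn(\sigma)W$ with $a=\alpha NB_{max}/|\sigma|$, and add the two bounds. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

Put $L:=\ln(2/\delta)$ and $r:=|2\alpha-1|\in[0,1)$. Then
\begin{equation}\label{eq:identity}
\begin{aligned}
f(N_o,\alpha)&=e^{-L(1-r)^2}+e^{-L(1+r)^2}\\
&=\delta\,e^{-Lr^2}\cosh(2Lr).
\end{aligned}
\end{equation}
At $r=0$ this equals $\delta$, so $N(\frac12)=N_o$.

Let $0<r<1$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$, we have $\tanh(rs)\geq r\tanh s$ for $s\geq0$. Hence
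\begin{equation}\label{eq:key}
\begin{aligned}
\ln\cosh(2Lr)&=\int_0^{2L}r\tanh(rs)\,\mathrm{d}s\\
&\geq r^2\ln\cosh(2L)>Lr^2,
\end{aligned}
\end{equation}
where the last step uses $\cosh(2L)>\frac12e^{2L}=e^L/\delta>e^L$. By \eqref{eq:identity} and \eqref{eq:key}, $f(N_o,\alpha)>\delta$. As $f$ decreases in $N$, it follows that $N(\alpha)>N_o$. \qed

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

We use two textbook facts \cite[Ch.~3]{ks}.

\emph{Tanaka's formula.} Let $D$ be a continuous semimartingale with $D(0)=0$, and let $\epsilon:=1$ where $D>0$ and $\epsilon:=-1$ elsewhere. Then $|D(t)|=\int_0^t\epsilon\,\mathrm{d}D+\ell(t)$, where $\ell$ is continuous, nondecreasing, and constant on every interval on which $D\neq0$.

\emph{L\'evy's characterization.} Two continuous local martingales that start at $0$, each have quadratic variation $t$, and have zero covariation are independent standard Wiener processes.

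Fix an admissible $\pi$, and set $S:=X_1+X_2-N_B$ and $D:=X_1-X_2$. By \eqref{eq:two},
\begin{align*}
S(t)&=(2\alpha-1)N_B+\sigma\big(W_1(t)+W_2(t)\big),\\
D(t)&=\sigma\big(W_1(t)-W_2(t)\big)-2\textstyle\int_0^t\pi(s)\,\mathrm{d}s.
\end{align*}
Since $\max_i|2X_i-N_B|=\max|S\pm D|=|S|+|D|$,
\begin{equation}\label{eq:diamond}
P(N,\alpha,\pi)=\mathbb{P}\big[|S|+|D|<N_B\text{ on }[0,T_f]\big].
\end{equation}
With $\epsilon$ as in Tanaka's formula, define
\begin{align*}
Z(t)&:=\sigma\textstyle\int_0^t\epsilon\,\mathrm{d}(W_1-W_2),\\
Y(t)&:=Z(t)-2\overline P_{12}t,\\
R(t)&:=\max_{0\leq s\leq t}\big(Y(t)-Y(s)\big).
\end{align*}
The martingales $S-S(0)$ and $Z$ each have quadratic variation $2\sigma^2t$, and their covariation is zero. By L\'evy's characterization, the law of $(S,Z)$ does not depend on $\pi$. Hence neither does the law of $(S,R)$.

Tanaka's formula gives $|D|=Y+A$, where
\begin{equation*}
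A(t):=\ell(t)+2\textstyle\int_0^t\big(\overline P_{12}-\epsilon(s)\pi(s)\big)\,\mathrm{d}s
\end{equation*}
is continuous and nondecreasing. Thus, for $s\leq t$,
\begin{equation}\label{eq:compare}
|D(t)|-\big(Y(t)-Y(s)\big)=|D(s)|+A(t)-A(s)\geq0,
\end{equation}
so $|D|\geq R$.

If $\pi=\tilde\pi$, let $s$ be the last zero of $D$ in $[0,t]$, which exists because $D$ is continuous and $D(0)=0$. On $(s,t]$ we have $\epsilon\tilde\pi=\overline P_{12}$ and $\ell$ is constant, so $A(t)=A(s)$. Equality then holds in \eqref{eq:compare}, and therefore $|D|=R$ under $\tilde\pi$.

By \eqref{eq:diamond}, and because $(S,R)$ has the same law under $\pi$ and $\tilde\pi$,
\begin{align*}
P(N,\alpha,\pi)&\leq\mathbb{P}\big[|S|+R<N_B\text{ on }[0,T_f]\big]\\
&=P(N,\alpha,\tilde\pi),
\end{align*}
as claimed. \qed

\end{document}
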